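# Exact risk and detection threshold for low-rank autoregression under high-dimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable Gaussian vector autoregression in $p$ dimensions whose system matrix has fixed rank, observed for $n$ steps with $n/p\to\alpha\in(0,\infty)$. For every such matrix, symmetric or not, we find the exact limit of the minimax Frobenius risk over its rotations. The limit is given by a finite-dimensional fixed-point equation. A single polynomial-time estimator attains it at every system matrix, without knowledge of the rank or the dynamics. There is an explicit critical ratio $\alpha_c$, determined by the autocovariances at all lags. Below it, no estimator improves on zero and no test reliably distinguishes the process from white noise; above it, both tasks are possible. The critical ratio can be far smaller than one, and nuclear norm regularization can be strictly suboptimal for every choice of its tuning parameter.

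## 1 Introduction

A vector autoregressive (VAR) process in $p$ dimensions has $p^2$ parameters, so estimating it from a record of length $n\asymp p$ requires structural assumptions. A natural one is that the system matrix $\Theta^*$ has small rank $r$. Negahban and Wainwright [16, Corollary 4] analyzed least squares with a nuclear norm penalty in this model. When $\|\Theta^*\|_{\rm op}\le\gamma<1$ and $n/p$ is large enough, they bound its squared Frobenius error by a constant multiple of
$$
\frac{\kappa^2}{(1-\gamma)^2}\,\frac{rp}{n}, \tag{1}
$$
where $\kappa$ is the condition number of the stationary covariance. Later work has treated additional structure and other losses [1, 4], minimax lower bounds [24], and change-point detection [6]. Simchowitz et al. [22] showed that slow mixing need not hurt least squares.

All of these results hold up to constant or logarithmic factors. When $n/p$ is a given number, they do not say whether one can do better than reporting the zero matrix. In this paper we ask how many observations per dimension are needed to learn anything about a given low-rank system, and exactly how much can be learned beyond that point.

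We answer both questions for every stable system of fixed rank. Theorem 1 gives the limiting risk and an adaptive estimator that attains it. At every system matrix, this estimator is asymptotically at least as accurate as every rotation-equivariant method, even one tuned with knowledge of the dynamics. Theorem 2 locates the common threshold for estimation and detection. Two corollaries show that the true dependence on mixing is opposite to that in (1), and Proposition 1 shows that the nuclear norm estimator does not attain the limit.

The closest earlier results concern spiked models. For independent samples, the phase transition of principal component analysis (PCA) was found in [2, 19] and its optimality for testing in [18]. Exact Bayes risks are known for a low-rank signal plus independent noise [12, 14, 20]. For time series of that additive form, Li, Wang and Yao [13] found the transition of one particular statistic, the singular values of a sample autocovariance.

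A low-rank VAR process is not a signal added to white noise of the ambient variance. Its spectral density $f$ satisfies $\int\log\det f=0$, so $f-I$ takes both signs unless it vanishes. Its values at different frequencies also need not commute.

Our spectral construction is related to optimally weighted PCA [9], the preprocessing of Mondelli and Montanari [15], and the Bethe Hessian [21]. Thresholds given by a completely positive map, and block spectral methods that reach them, appear for multi-index models in [5, 10, 23]. There they describe classes of algorithms, whereas our lower bounds apply to all estimators.

The main step is an integration by parts on the Stiefel manifold. It shows that the posterior second moment is almost annihilated by one explicit random matrix, so everything that can be estimated lies near the kernel of that matrix. No free energy has to be computed. To analyze the matrix, we use the comparison theorems of Bandeira, Boedihardjo and van Handel [3] and a factorization due to Lehner [11].

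Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Two technical lemmas are proved in the appendices.

**Notation:** We use the trace inner product $\langle\cdot,\cdot\rangle$ and the Frobenius, operator and nuclear norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$. The symbol $\int$ denotes the average over $\omega\in[0,2\pi]$. "With high probability" (w.h.p.) means with probability $1-O(p^{-2})$. We write $X\simeq Y$ if, for each fixed $\epsilon>0$, we have $\|X-Y\|_F\le\epsilon$ w.h.p. Constants $c,C>0$ do not depend on $p$.

## 2 Background and problem set-up

### 2.1 Low-rank systems and their cores

We observe $Z=[Z_1,\dots,Z_n]\in\mathbb R^{p\times n}$ from the stationary process
$$
Z_{t+1}=\Theta^*Z_t+W_t,\qquad W_t\sim N(0,I_p)\ \text{i.i.d.}
$$
The noise variance is known and normalized to one. Any matrix of rank $r$ can be written as
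$$
\Theta^*=QAQ^T,\qquad Q\in\mathbb R^{p\times m},\quad Q^TQ=I_m,\quad m\le 2r,
$$
by letting $Q$ span its row and column spaces. We call $A$ the *core*. We assume only that $A$ is stable, meaning that its spectral radius is below one. Throughout, $A$ is fixed and $n/p\to\alpha\in(0,\infty)$.

The process $x_t=Q^TZ_t$ is an $m$-dimensional VAR process with system matrix $A$. The component of $Z_t$ orthogonal to $Q$ is white noise independent of $(x_t)$. Our benchmark is
$$
\mathcal R_{n,p}(A)=\inf_{\widehat\Theta}\ \sup_Q\ \mathbb E\|\widehat\Theta-QAQ^T\|_F^2,
$$
where the estimator may depend on $A$.

An estimator is *equivariant* if $\widehat\Theta(OZ)=O\widehat\Theta(Z)O^T$ for all orthogonal $O$. Nuclear norm regularization and reduced-rank regression are examples. The risk of such an estimator does not depend on $Q$, so it is at least $\mathcal R_{n,p}(A)$ at every individual $\Theta^*$.

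### 2.2 A fixed-point equation

Let $\Sigma$ solve $\Sigma=A\Sigma A^T+I$. The autocovariances of $(x_t)$ in excess of white noise are
$$
C_0=\Sigma-I,\qquad C_k=A^k\Sigma,\qquad C_{-k}=C_k^T\qquad(k\ge1).
$$
Put $g(\omega)=\sum_kC_ke^{-ik\omega}$. The spectral density $f=I+g$ is positive definite, with
$$
f^{-1}=(I-A^Te^{i\omega})(I-Ae^{-i\omega}).
$$
Since $g(-\omega)=\overline{g(\omega)}$, all the averages below are real.

The map $\mathcal T(R)=\int gRg=\sum_kC_kRC_k^T$ is self-adjoint. We define the *signal strength* as its norm,
$$
\tau(A)=\Big\|\sum_{k\in\mathbb Z}C_k\otimes C_k\Big\|_{\rm op}.
$$
Let $E$ be the largest positive semidefinite solution of
$$
E=\Psi(E):=\alpha\int g\,(I+Ef)^{-1}E\,g . \tag{2}
$$
Lemma 1 below shows that it exists, and its proof shows that it can be found by iterating $\Psi$. Finally, set
$$
M=E(I+E)^{-1},\qquad V(A)=\operatorname{tr}(AMA^TM),\qquad \mathcal R(A,\alpha)=\|A\|_F^2-V(A).
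$$

### 2.3 A quadratic form

Let $\mathbf F$ be the covariance matrix of $(x_1,\dots,x_n)$, and let $\mathbf T=I-\mathbf F^{-1}$. Explicitly,
$$
\langle y,\mathbf Ty\rangle=\sum_{t\le n}\|y_t\|^2-y_1^T\Sigma^{-1}y_1-\sum_{t<n}\|y_{t+1}-Ay_t\|^2 .
$$
Define a self-adjoint operator $\mathbf K=\mathbf K_A$ on $\mathbb R^{p\times m}$ by
$$
\langle b,\mathbf Kb\rangle=\operatorname{tr}(b\Lambda b^T)-\frac1p\langle y,\mathbf Ty\rangle,\qquad y_t=b^TZ_t,\qquad \Lambda=I+\frac np(\Sigma-I). \tag{3}
$$
The likelihood of $Q$ is proportional to $\exp(-\frac p2\langle Q,\mathbf KQ\rangle)$. The term involving $\Lambda$ is constant when $Q^TQ=I$, and it acts as a Lagrange multiplier.

## 3 Main results and some consequences

### 3.1 Results for general systems

**Theorem 1 (Exact risk).** *Suppose that $n/p\to\alpha\in(0,\infty)$.*

*(a) For every stable core $A$, we have $\liminf\mathcal R_{n,p}(A)\ge\mathcal R(A,\alpha)$.*

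*(b) There is a polynomial-time estimator $\widehat\Theta$, depending on neither $A$ nor $m$, such that for every stable core $A$,*
$$
\sup_Q\ \mathbb E\|\widehat\Theta-QAQ^T\|_F^2\longrightarrow\mathcal R(A,\alpha).
$$

The estimator has the form $bA'b^T$, where $A'$ is a trial core and $b$ is an approximate null vector of $\mathbf K_{A'}$. The pair is selected by a self-consistency check, described in Section 4.3.

For the next result, let $\mathbb P_0$ be the law of white noise. Let $\mathbb P_A$ be the law of $Z$ when $Q$ is uniformly distributed.

**Theorem 2 (Threshold).** *Let $A\ne0$ be stable, and put $\alpha_c=1/\tau(A)$.*

*(a) We have $\mathcal R(A,\alpha)<\|A\|_F^2$ if and only if $\alpha>\alpha_c$.*

*(b) If $\alpha>\alpha_c$, a polynomial-time test that does not depend on $A$ distinguishes $\mathbb P_A$ from $\mathbb P_0$ with both error probabilities tending to zero.*

*(c) If $\alpha<\alpha_c$, then $\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_0)=O(1)$. Consequently, no test has both error probabilities tending to zero.*

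**Remarks:** Keeping only the term $k=0$ in $\tau(A)$ gives the threshold $1/s^2$ of PCA, where $s=\|\Sigma-I\|_{\rm op}$. This is never optimal. Indeed, if $u$ is a top eigenvector of $\Sigma$, then $\mathcal T(uu^T)\succeq s^2uu^T+C_1^Tuu^TC_1$ and $C_1^Tu\neq0$. Hence $\tau(A)>s^2$.

### 3.2 Results for specific regimes and systems

We first identify the constant that replaces the prefactor in (1). We may assume that $\ker A\cap\ker A^T=\{0\}$, since otherwise $m$ can be reduced.

**Corollary 1 (Long records).** *Under this assumption,*
$$
\lim_{\alpha\to\infty}\alpha\,\mathcal R(A,\alpha)=\operatorname{tr}\big[(A\Sigma A^T+A^TA)^{-1}(AA^T+A^TA)\big]\le m,
$$
*and the limit equals $m$ if and only if $A^2=0$.*

In this regime, the hardest systems are those that forget their past after two steps.

**Corollary 2 (Rank one).** *Let $u,v$ be orthogonal unit vectors.*

*(a) If $\Theta^*=\theta uv^T$ with $\theta\neq0$, then $\alpha_c=2/\big(\theta^4+\theta^2\sqrt{\theta^4+4}\big)$.*

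*(b) If $\Theta^*=auu^T$ with $0<|a|<1$, then*
$$
\alpha_c=\frac{(1-a^2)^3}{a^2(1+a^2)(2-a^2)} .
$$
*For $\alpha>\alpha_c$, the limiting risk is $a^2(1-M^2)$, where $M=E/(1+E)$ and $E>0$ solves $\alpha\int g^2/(1+Ef)=1$. For each fixed $\alpha>0$, this risk tends to zero as $|a|\to1$.*

**Remarks:** At $a=1/2$, the threshold is $n/p=27/35$, whereas PCA needs $n/p>9$. At $a=0.9$, it is about $0.004$. As $|a|\to1$ the bound (1) diverges, but the optimal risk vanishes, even when $n<p$.

The estimator of [16] is, after rescaling its tuning parameter,
$$
\widehat\Theta_\lambda\in\arg\min_\Theta\ \frac1{2p}\sum_{t<n}\|Z_{t+1}-\Theta Z_t\|^2+\lambda\|\Theta\|_1 .
$$

**Proposition 1.** *In the setting of Corollary 2(b), let $\alpha>\alpha_c$. For every choice of $\lambda>0$, which may depend on $a$ and on the data,*
$$
\liminf\ \sup_u\ \mathbb E\|\widehat\Theta_\lambda-auu^T\|_F^2>\mathcal R(a,\alpha).
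$$

## 4 Proofs

### 4.1 Three lemmas

Put $G=I-M=(I+E)^{-1}$ and $h=g(I+Mg)^{-1}$. The matrix $h$ is Hermitian, and $hG=g(I+Ef)^{-1}$. Equation (2) therefore gives
$$
E=\alpha\int hMg=\alpha\int(g-h),\qquad G^{-1}+\alpha\int h=I+\alpha(\Sigma-I). \tag{4}
$$
We use two linear maps on $m\times m$ matrices:
$$
\mathcal M(R)=\alpha\int hGRGh,\qquad \mathcal L(R)=G^{-1}RG^{-1}-\alpha\int hRh .
$$
They are related by $\mathcal L(GRG)=R-\mathcal M(R)$.

In a suitable orthonormal basis, $A=A_1\oplus\dots\oplus A_J$ with *irreducible* blocks. This means that no proper nonzero subspace is invariant under both $A_i$ and $A_i^T$. We call $A$ *regular* if $\alpha\tau(A_i)\ne1$ for all $i$.

**Lemma 1.** *(a) Equation (2) has a largest solution $E\succeq0$. It is block diagonal, with $E_i\succ0$ if $\alpha\tau(A_i)>1$ and $E_i=0$ otherwise. It is right-continuous in $\alpha$, and any positive definite solution equals $E$. Moreover, $\tau(A)=\max_i\tau(A_i)$.*

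*(b) If $A$ is regular, then $\mathcal M$ has spectral radius below one. In particular, $\mathcal L$ is invertible.*

The proof is in Appendix A. We call a core *visible* if $M\succ0$. Visible cores are regular. We write $A_+$ for the direct sum of the blocks with $E_i\succ0$, so that $V(A)=V(A_+)$.

Let $\mathcal K_j$ be the set of cores of size at most $j$, operator norm at most $j$, and spectral radius at most $1-1/j$. Let $\mathcal C_j$ be the subset on which $M\succeq I/j$. Along a convergent sequence in $\mathcal C_j$, every limit point of the bounded solutions $E$ is a positive definite solution of the limiting equation. By Lemma 1(a), the set $\mathcal C_j$ is therefore compact, and $M$ is continuous on it.

The next lemma describes $\mathbf K'=\mathbf K_{A'}$ for a trial core $A'$ of size $m'$, when the data have core $A$. Primes mark quantities belonging to $A'$. For $B\in\mathbb R^{m'\times m}$, define
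$$
\mathcal SB=G'^{-1}B-\alpha\int h'Bg,\qquad N(B)=\mathcal L'^{-1}\Big(\alpha\int h'BfB^Th'\Big).
$$

**Lemma 2.** *Let $A'$ be regular. Then w.h.p. $\|\mathbf K'\|_{\rm op}\le C$, and $\langle b,\mathbf K'b\rangle\ge c\|b\|_F^2$ whenever $b^TQ=0$. Let $b(B)$ minimize $\langle b,\mathbf K'b\rangle$ subject to $b^TQ=B$. Then $b(B)$ is linear in $B$, and uniformly over bounded $B$,*
$$
\mathbf K'b(B)\simeq Q(\mathcal SB)^T,\qquad b(B)^Tb(B)\simeq BB^T+N(B). \tag{5}
$$
*For each $j$, these statements are uniform over $Q$, $A\in\mathcal K_j$ and $A'\in\mathcal C_j$.*

The proof is in Appendix B. We record two consequences. First, the columns of $\mathbf K'b(B)$ lie in the range of $Q$. Hence w.h.p., for every $b$,
$$
\|b-b(b^TQ)\|_F\le c^{-1}\|\mathbf K'b\|_F . \tag{6}
$$

Second, take $A'=A$ and $B=M$. By (4), $\mathcal SM=E-E=0$. Since $(I+gM)h=g$, we also have
$$
\alpha\int h(M+MgM)h=\alpha\int hMg=E . \tag{7}
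$$
Now $MG+MfM=M+MgM$ and $G^{-1}(MG)G^{-1}=E$, so (7) says that $N(M)=MG$. Thus $b_*=b(M)$ satisfies
$$
\mathbf Kb_*\simeq0,\qquad b_*^TQ=M,\qquad b_*^Tb_*\simeq M. \tag{8}
$$
The same calculation applies with $A'=A_+$ and $B=[M_+\ \ 0]$.

Now give $Q$ the uniform prior. Let $\mathbf P=\mathbb E[Q\otimes Q\mid Z]$ be its posterior second moment, viewed as an operator on $\mathbb R^{p\times m}$.

**Lemma 3.** *For every stable $A$, we have $\mathbb E\|\mathbf K\mathbf P\|_F^2=O(1/p)$.*

*Proof.* Fix $d,e\in\mathbb R^{p\times m}$. Put $S=dQ^T-Qd^T$ and $v=SQ=d-Qd^TQ$. Let $\partial_{ij}$ be the derivative along the rotation in the coordinate plane $(i,j)$. On the rows of $Q$, it acts by $\partial_{ij}Q_i=Q_j$ and $\partial_{ij}Q_j=-Q_i$.

The operator $\sum_{i<j}S_{ij}\partial_{ij}$ is the derivative in direction $v$, and
$$
\sum_{i<j}\partial_{ij}S_{ij}=-(p-1)\langle d,Q\rangle .
$$
By rotation invariance, each function $\partial_{ij}\big(S_{ij}\langle e,Q\rangle \exp(-\frac p2\langle Q,\mathbf KQ\rangle)\big)$ has integral zero. Summing over $i<j$ gives
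$$
\mathbb E\Big[\langle e,v\rangle-\big((p-1)\langle d,Q\rangle+p\langle v,\mathbf KQ\rangle\big)\langle e,Q\rangle\ \Big|\ Z\Big]=0 .
$$
Let $\Xi=(\mathbf KQ)^TQ-(1-1/p)I$, and let $\mathbf J_Q$ be the self-adjoint map $d\mapsto d-Qd^TQ$. Since $d$ and $e$ were arbitrary,
$$
\mathbf K\mathbf P=\mathbb E[(Q\Xi)\otimes Q\mid Z]+p^{-1}\,\mathbb E[\mathbf J_Q\mid Z].
$$
The second term has Frobenius norm at most $2\sqrt{m/p}$. For the first, observe that
$$
Q^T(\mathbf KQ)=\Lambda-\frac1p\sum_tx_t(\mathbf Tx)_t^T .
$$
The diagonal blocks of $\mathbf F\mathbf T=\mathbf F-I$ equal $\Sigma-I$, so this matrix has mean exactly $I$. Its entries are Gaussian quadratic forms with variance $O(1/p)$, because $\mathbf F$ and $\mathbf T$ have bounded norms. Hence $\mathbb E\|\Xi\|_F^2=O(1/p)$, and Jensen's inequality completes the proof. ∎

### 4.2 Proof of Theorem 1(a)

The minimax risk is nonincreasing in $n$. The function $\mathcal R(A,\cdot)$ is right-continuous, and $A$ is regular for all but finitely many $\alpha$. It therefore suffices to treat regular $A$. We apply Lemma 2 with $A'=A$.

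Choose $\eta_p\to0$ so slowly that $\eta_p\sqrt p\to\infty$ and $\|\mathbf Kb_*\|_F/\eta_p\to0$ in probability. Let $\Pi$ be the spectral projection of $\mathbf K$ onto $[-\eta_p,\eta_p]$. It is a function of the data. We claim that
$$
\|\Pi Q-b_*\|_F\to0\quad\text{in probability.} \tag{9}
$$

Since $\Pi b_*-b_*\to0$, it is enough to show that $Q-b_*$ is asymptotically orthogonal to the range of $\Pi$. By (5) and (6), all unit vectors in that range are within $o_{\mathbb P}(1)$ of vectors $b(B)$ with $\mathcal SB=0$. For such $B$, we have $B^TG^{-1}=\alpha\int gB^Th$. Using $g-hG=hMf$, we find
$$
\mathcal L(GB^T)=\alpha\int(g-hG)B^Th=\alpha\int hMfB^Th .
$$
Polarizing the second relation in (5) and taking traces now yields
$$
\langle b_*,b(B)\rangle\simeq\operatorname{tr}(MB^T)+\operatorname{tr}(GB^T)=\operatorname{tr}B=\langle Q,b(B)\rangle .
$$
This proves (9).

By Lemma 3,
$$
\|\mathbf P-\Pi\mathbf P\Pi\|_F\le2\|\mathbf K\mathbf P\|_F/\eta_p\to0\quad\text{in }L^2 .
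$$
The linear map $b\otimes\tilde b\mapsto bA\tilde b^T$ has norm at most $\|A\|_F$, and it sends $\mathbf P$ to the posterior mean $\bar\Theta=\mathbb E[\Theta^*\mid Z]$. Therefore
$$
\bar\Theta=\mathbb E\big[(\Pi Q)A(\Pi Q)^T\mid Z\big]+o_{L^2}(1). \tag{10}
$$
By (8), (9) and bounded convergence, $\mathbb E\|(\Pi Q)A(\Pi Q)^T\|_F^2\to V(A)$. Jensen's inequality gives $\limsup\mathbb E\|\bar\Theta\|_F^2\le V(A)$. The minimax risk is at least the Bayes risk $\|A\|_F^2-\mathbb E\|\bar\Theta\|_F^2$, which proves the claim. ∎

### 4.3 Proof of Theorem 1(b)

The following lemma makes adaptation possible. It shows that a trial core which reproduces certain observable moments also predicts its own inner product with the truth, even when it is not the true core.

**Lemma 4.** *Let $A$ be stable and $A'$ visible. Suppose that*
$$
BB^T+N(B)=M',\qquad BC_kB^T=M'C_k'M'\quad(0\le k\le m+m').
$$
*Then $BAB^T=M'A'M'$.*

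*Proof.* By the Cayley–Hamilton theorem, the differences $BC_kB^T-M'C'_kM'$ for $k\ge1$ obey a linear recurrence of order $m+m'$. They therefore all vanish, and $BgB^T=M'g'M'$. The definition of $N=N(B)$ and identity (7) give
$$
G'^{-1}NG'^{-1}=\alpha\int h'(N+BfB^T)h'=\alpha\int h'(M'+M'g'M')h'=E' .
$$
Hence $N=M'G'$ and $BB^T=M'^2$.

The matrix $U=M'^{-1}B$ thus satisfies $UU^T=I$ and $UfU^T=f'$. So $(Ux_t)$ has the law of the VAR process with core $A'$, and
$$
Ux_{t+1}-A'Ux_t=(UA-A'U)x_t+UQ^TW_t
$$
has covariance $I$. The last term already has covariance $I$ and is independent of $x_t$. It follows that $UA=A'U$, and so $UAU^T=A'$. ∎

*Construction.* Fix $j$. Form the operators $\mathbf K_{A'}$ from the first $n-\lfloor\sqrt n\rfloor$ observations. From the remaining observations, form the empirical lag-$k$ autocovariances $\widehat C_k$, subtracting $I_p$ when $k=0$. Define
$$
D(A',b)=\|\mathbf K_{A'}b\|_F+\|b^Tb-M'\|_F+\sum_{k=0}^{2j}\|b^T\widehat C_kb-M'C_k'M'\|_F .
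$$

Let $c_j$ be the uniform constant $c$ from Lemma 2. Let $\mathcal N(A')$ be the spectral subspace of $\mathbf K_{A'}$ for $[-c_j/2,c_j/2]$. When $A\in\mathcal K_j$, interlacing shows that its dimension is at most $j^2$ w.h.p. We discard $A'$ if the dimension is larger.

Let $A'$ range over a $\delta_j$-net of $\mathcal C_j$. Let $b$ range over a $\delta_j$-net of the ball of radius $j+1$ in $\mathcal N(A')$. Accept the pair if $D(A',b)\le\epsilon_j$. Output $bA'b^T$ for an accepted pair with the largest $V(A')$, or zero if no pair is accepted. We now choose $\epsilon_j$ and then $\delta_j$, independently of the data.

*Accepted pairs have predictable loss.* The component of the held-out data orthogonal to $Q$ is white noise, independent of $(x_t)$ and of the first part of the sample. Gaussian quadratic-form concentration therefore gives
$$
b^T\widehat C_kb\simeq BC_kB^T,\qquad B=b^TQ. \tag{11}
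$$
This is uniform over bounded $b$ in any subspace of bounded dimension determined by $Q$ and the first part of the sample.

Let $A\in\mathcal K_j$. By (5), (6) and (11), w.h.p. every accepted pair satisfies the hypotheses of Lemma 4 up to an error of $\epsilon_j$ times a constant depending only on $j$. The triples $(A,A',B)$ range over a compact set on which all the quantities involved are continuous. Hence the conclusion of Lemma 4 holds to any prescribed accuracy once $\epsilon_j$ is small enough.

We have $\langle bA'b^T,\Theta^*\rangle=\langle A',BAB^T\rangle$, and $b^Tb$ is within $\epsilon_j$ of $M'$. So we can choose $\epsilon_j$ such that, w.h.p., every accepted pair satisfies
$$
\|bA'b^T-\Theta^*\|_F^2\le\|A\|_F^2-V(A')+1/j . \tag{12}
$$

*A good pair is accepted.* Suppose also that $A_+\in\mathcal C_j$, and let $b_*$ be the vector in (8) for the trial core $A_+$. By (8) and (11), $D(A_+,b_*)\simeq0$.

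Let $A'$ be the net point nearest to $A_+$. Since $\|Z\|_{\rm op}^2\le Cp$ w.h.p., we have $\|\mathbf K_{A'}-\mathbf K_{A_+}\|_{\rm op}\le C\delta_j$, with constants now depending on $j$. Thus $b_*$ is within $C\delta_j$ of $\mathcal N(A')$, and hence of a net point $b$. Apply (11) on the span of $\mathcal N(A')$ and $b_*$, and use the continuity of $M$ on $\mathcal C_j$. For small enough $\delta_j$, the pair $(A',b)$ is accepted w.h.p., and $V(A')\ge V(A)-1/j$.

*Conclusion.* By (12), the loss is at most $\mathcal R(A,\alpha)+2/j$ w.h.p. This also holds when $A_+$ is empty, since then $\mathcal R(A,\alpha)=\|A\|_F^2$. The output is bounded in terms of $j$. So there is $p_j$ such that, for $p\ge p_j$, the failure probability is at most $1/j$ and the risk is at most $\mathcal R(A,\alpha)+3/j$, uniformly over $Q$ and the cores just considered.

Every fixed stable core is among these for all large $j$. Let $j=j(p)\to\infty$ slowly enough that $p\ge p_{j(p)}$. For fixed $j$, the procedure uses a bounded number of eigendecompositions of size at most $jp$. Slow growth of $j(p)$ therefore also keeps the running time polynomial. Together with part (a), this proves the theorem. ∎

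### 4.4 Proof of Theorem 2

By Lemma 1, $A_+$ is nonempty exactly when $\alpha\tau(A)>1$. In that case $V(A)=\|M_+^{1/2}A_+M_+^{1/2}\|_F^2>0$. This proves (a).

For (b), use the estimator of Theorem 1. Under $\mathbb P_0$, its norm tends to zero in probability. Under $\mathbb P_A$, the preceding proof shows that its norm is at least $\|A\|_F-\mathcal R(A,\alpha)^{1/2}-o_{\mathbb P}(1)$. We reject when the norm exceeds a threshold that tends to zero sufficiently slowly.

For (c), we have $M=0$, so $\mathcal S=\mathrm{Id}-\alpha\mathcal T$ is positive definite. By Lemma 2 and a Schur complement, the event
$$
\mathcal E=\{\mathbf K\succeq cI,\ \ \|Z\|_{\rm op}^2\le Cp\}
$$
holds w.h.p. under $\mathbb P_A$.

Let $L=d\mathbb P_A/d\mathbb P_0$. Index the $p\times p$ blocks of $\mathbf P$ and the $n\times n$ blocks of $\mathbf T$ by coordinates $k,l\le m$. Differentiating the likelihood gives
$$
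\nabla_Z\log L=\sum_{k,l}\mathbf P_{kl}\,Z\,\mathbf T_{kl}^T .
$$
The Gaussian logarithmic Sobolev inequality [8] then yields
$$
\mathrm{KL}(\mathbb P_A\|\mathbb P_0)\le\tfrac12\mathbb E_A\|\nabla\log L\|_F^2\le C\,\mathbb E_A\big[\|\mathbf P\|_F^2\|Z\|_{\rm op}^2\big].
$$
The contribution of $\mathcal E$ is at most $Cp\,\mathbb E\|\mathbf K\mathbf P\|_F^2=O(1)$, by Lemma 3. The contribution of its complement is $O(1)$ by Cauchy–Schwarz, since $\|\mathbf P\|_F\le m$ and $\mathbb E\|Z\|_{\rm op}^4=O(p^2)$.

Finally, by data processing, a test with vanishing errors would force the divergence to tend to infinity. ∎

### 4.5 Proofs of Corollaries 1 and 2

The matrix
$$
\int gf^{-1}g=\int(f-2I+f^{-1})=A\Sigma A^T+A^TA
$$
is positive definite. Hence $\Psi(I)\succeq c\alpha I\succeq I$ for large $\alpha$, and monotone iteration gives $E\succeq c\alpha I$. Letting $\alpha\to\infty$ in (2) shows that $E/\alpha\to\int gf^{-1}g$. The limit in Corollary 1 now follows from
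$$
\mathcal R(A,\alpha)=\operatorname{tr}[G(AA^T+A^TA)]-\operatorname{tr}(AGA^TG).
$$
The bound and its equality case follow from $A\Sigma A^T-AA^T=A^2\Sigma(A^2)^T$.

In Corollary 2(a), we have $C_0=\theta^2e_1e_1^T$, $C_1=\theta e_1e_2^T$, and $C_k=0$ for $k\ge2$. The map $\mathcal T$ annihilates off-diagonal entries. On the diagonal it acts as $\begin{pmatrix}\theta^4&\theta^2\\ \theta^2&0\end{pmatrix}$, whose top eigenvalue gives the formula.

In Corollary 2(b),
$$
\tau=\sum_kC_k^2=\frac{a^4}{(1-a^2)^2}+\frac{2a^2}{(1-a^2)^3}.
$$
The equation for $E$ is (2) divided by $E$. As $|a|\to1$ we have $\int f\to\infty$, so $\int g^2/(1+Ef)\to\infty$ for each fixed $E$. The solution therefore tends to infinity, and $M\to1$. ∎

### 4.6 Proof of Proposition 1

Give $u$ the uniform prior. By Theorem 1(b), Jensen's inequality in (10) is asymptotically an equality. Hence $\bar\Theta=ab_*b_*^T+o_{\mathbb P}(1)$ in Frobenius norm. If the proposition failed, then along a subsequence we would also have
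$$
\widehat\Theta_\lambda=ab_*b_*^T+o_{\mathbb P}(1).
$$

Put $S_k=p^{-1}\sum_{t<n}Z_{t+k}Z_t^T$ for $k=0,1$. Call a vector *aligned* if it is within $o_{\mathbb P}(1)$ of the line spanned by $b_*$.

The matrix $S_1-\widehat\Theta_\lambda S_0$ is $\lambda$ times a subgradient of the nuclear norm at $\widehat\Theta_\lambda$. It therefore maps the top right singular vector of $\widehat\Theta_\lambda$ to a multiple of the top left one, and its transpose does the reverse. Both singular vectors are aligned. It follows that
$$
S_1b_*\qquad\text{and}\qquad S_1^Tb_*-aMS_0b_*
$$
are aligned.

In this model,
$$
\mathbf K=\Lambda-a(S_1+S_1^T)+a^2S_0-a^2Z_1Z_1^T/p .
$$
Since $\mathbb E\|\bar\Theta Z_1\|^2\le\mathbb E\|\Theta^*Z_1\|^2=O(1)$, we have $b_*^TZ_1=o_{\mathbb P}(\sqrt p)$. The last term of $\mathbf K$ is thus negligible on $b_*$. From $\mathbf Kb_*\simeq0$, we conclude that $(1-M)S_0b_*$ is aligned. As $M<1$, this means that $S_0b_*=\mu b_*+o_{\mathbb P}(1)$ for some $\mu$. Moreover, $\mu$ is bounded away from zero, because $\langle b_*,\mathbf Kb_*\rangle\simeq0$ and $|b_*^TS_1b_*|\le C(b_*^TS_0b_*)^{1/2}$.

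The conditional law of $S_0$ depends on $(x_t)_{t<n}$ only through its norm. Its spectral measure at $u$ therefore has the same limit as in the spiked covariance model with spike $s=\int g$. The only possible nonzero atom of that limit has mass
$$
M_0=\frac{(\alpha s^2-1)_+}{\alpha s^2+s};
$$
see [17, 19]. The approximate eigenvector $b_*$ has squared correlation $M$ with $u$, so $M\le M_0$.

In particular $M_0>0$, and $E_0=M_0/(1-M_0)$ solves $\alpha s^2/(1+E_0(1+s))=1$. The function $y\mapsto y^2/(1+E_0(1+y))$ is strictly convex on $(-1,\infty)$, and $g$ is not constant. Hence $\alpha\int g^2/(1+E_0f)>1$. This gives $E>E_0$ and so $M>M_0$, a contradiction. ∎

## 5 Discussion

We have determined the limiting risk and the detection threshold for every stable Gaussian autoregression of fixed rank. Neither ignorance of the dynamics nor a restriction to polynomial time increases the limiting risk.

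Several questions remain. The adaptive estimator uses tolerances obtained by compactness, and we give no rate of convergence for it. Our constants depend on the core, so the proofs do not cover growing rank or the near low-rank classes of [16]. We have also not treated testing at exactly $\alpha=\alpha_c$, or an unknown noise covariance.

## Appendix A. Proof of Lemma 1

For $E\succ0$, we have $(I+Ef)^{-1}E=(E^{-1}+f)^{-1}$. Hence $\Psi$ is monotone on the positive semidefinite cone, and it is bounded above by $\alpha\int gf^{-1}g$. Iterating $\Psi$ from this bound gives a decreasing sequence of block diagonal matrices. Its limit $E$ is a fixed point that dominates every $R\succeq0$ with $R\preceq\Psi(R)$.

In particular, $E$ is nondecreasing in $\alpha$. Its right limit at $\alpha$ is again a fixed point, which proves right-continuity.

The completely positive map $\mathcal T$ has an eigenvector $R\succeq0$ with eigenvalue $\tau(A)$ [7]. Some diagonal block of $R$ is nonzero, and that block is an eigenvector for the corresponding $A_i$. Thus $\tau(A)=\max_i\tau(A_i)$.

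Writing $H=E^{1/2}fE^{1/2}$, we have
$$
\Psi(sE)=s\alpha\int gE^{1/2}(I+sH)^{-1}E^{1/2}g,\qquad 
\mathcal M(E)=\alpha\int gE^{1/2}(I+H)^{-2}E^{1/2}g .
$$
In all cases, $\Psi(E)\succeq c\,\mathcal T(E)$. If $E\succ0$, then $H\succeq cI$, and for $0<s<1$ there is $c_s>0$ such that
$$
(1+c)\Psi(E)\preceq\alpha\mathcal T(E),\qquad(1+c)\mathcal M(E)\preceq\Psi(E),\qquad\Psi(sE)\succeq(1+c_s)s\Psi(E). \tag{13}
$$

Now consider an irreducible block, and drop its index. Suppose that $R\succeq0$ and $R\succeq c\,\mathcal T(R)$. Then $\ker R$ is invariant under every $C_k$. Its complexification is therefore invariant under $f$ and $f^{-1}$, and hence under $A$ and $A^T$. So either $R=0$ or $R\succ0$. This applies to $E$, and also to the eigenvector $R$ when $\tau>0$.

If $\alpha\tau>1$, then $\Psi(\epsilon R)=\epsilon\alpha\tau R+O(\epsilon^2)\succeq\epsilon R$ for small $\epsilon$, so $E\succ0$. Conversely, if $E\succ0$, the first inequality in (13) gives $(1+c)\|E\|_F^2\le\alpha\tau\|E\|_F^2$, so $\alpha\tau>1$.

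Return to general $A$, and let $\tilde E\succ0$ be a fixed point. Let $s\le1$ be maximal with $sE\preceq\tilde E$. If $s<1$, then (13) gives $\tilde E\succeq\Psi(sE)\succeq(1+c_s)sE$, a contradiction. Hence $\tilde E=E$, which completes part (a).

For part (b), define a block diagonal matrix $R\succ0$ as follows. On blocks with $\alpha\tau(A_i)>1$, take $R_i=E_i$. On the other blocks, $\mathcal M=\alpha\mathcal T$, and we take the positive definite eigenvector, or the identity if $\tau(A_i)=0$. By (13) and regularity, $\mathcal M(R)\preceq\vartheta R$ for some $\vartheta<1$. Since $\mathcal M$ is completely positive, its spectral radius is at most $\vartheta$. ∎

## Appendix B. Proof of Lemma 2

### B.1 A Gaussian matrix lemma

Let $Y=Y_0+\sum_i\gamma_iY_i$ be a symmetric $d\times d$ matrix, where the $\gamma_i$ are independent standard Gaussians. Let $\sigma^2=\|\sum_{i\ge1}Y_i^2\|_{\rm op}$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Define
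$$
Y_{\rm free}=Y_0\otimes1+\sum_iY_i\otimes(l_i+l_i^*),
$$
where the $l_i$ are creation operators on the full Fock space, with vacuum state $\varphi$. We use two results from [3, Theorems 2.8 and 2.10].

1. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within $C(\sqrt{v\sigma}\log^{3/4}d+vt)$ of the spectrum of $Y_{\rm free}$.
2. If $\operatorname{Im}z>0$, then $\|\mathbb E(z-Y)^{-1}-(\mathrm{id}\otimes\varphi)(z-Y_{\rm free})^{-1}\|_{\rm op}\le v^2\sigma^2/(\operatorname{Im}z)^5$.

**Lemma 5.** *Let $X$ be a centered symmetric Gaussian matrix of size $O(p)$, with $\sigma=O(1)$ and $v^2=O(1/p)$. Put $\mathcal V(R)=\mathbb E[XRX]$. Let $\mathbf G$ be deterministic and symmetric, with $\mathbf G$ and $\mathbf G^{-1}$ bounded. Suppose that the map $\mathcal U(R)=\mathcal V(\mathbf GR\mathbf G)$ satisfies $\|\mathcal U^k(I)\|_{\rm op}\le C\vartheta^k$ for a fixed $\vartheta<1$.*

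*Then w.h.p. the matrix $\mathbf L=\mathbf G^{-1}+\mathcal V(\mathbf G)+X$ has a bounded inverse and the same inertia as $\mathbf G$. Moreover, $\langle\xi,\mathbf L^{-1}\xi\rangle\simeq\langle\xi,\mathbf G\xi\rangle$ for any bounded deterministic $\xi$.*

*Proof.* Write $X=\sum_i\gamma_iX_i$ and $\ell=\sum_iX_i\otimes l_i$. Since $l_i^*l_k=\delta_{ik}$, we have $\ell^*R\ell=\mathcal V(R)$. For $s\in[0,1]$, let $\mathbf L_s=\mathbf G^{-1}+s^2\mathcal V(\mathbf G)+sX$. As in Lehner [11], its free model factors as
$$
(I+s\ell^*\mathbf G)\,\mathbf G^{-1}\,(I+s\mathbf G\ell).
$$
We have $\|(\mathbf G\ell)^k\|^2=\|\mathcal U^k(I)\|_{\rm op}$. By a Neumann series, the free model has a bounded inverse, uniformly in $s$ and $p$. Since $\ell^*$ annihilates the vacuum, the vacuum expectation of this inverse is $\mathbf G$.

Apply the first cited result on a fine fixed grid of values of $s$, and use $\|X\|_{\rm op}\le C$ w.h.p. It follows that no $\mathbf L_s$ has an eigenvalue in $[-c,c]$. This gives the bound on the inverse and the equality of inertias.

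Finally, fix $z=i\epsilon$. The function $\langle\xi,(\mathbf L-z)^{-1}\xi\rangle$ of $\gamma$ has Lipschitz constant $O(\epsilon^{-2}p^{-1/2})$, so it concentrates around its mean. The second cited result compares that mean with the free model. Both resolvents are within $O(\epsilon)$ of their values at zero, and $\epsilon$ is arbitrary. ∎

### B.2 Application to the quadratic form

In this subsection, $G,h,\Lambda,\mathbf F,\mathbf T,\mathcal M,\mathcal L$ refer to the trial core, while $f,g,x$ refer to the true core. An $m'\times m'$ matrix acts on sequences one term at a time, and on $b$ by right multiplication. With $T=I-f'^{-1}$, we have $h=T(I-GT)^{-1}$, and (4) reads
$$
G^{-1}+\alpha\int T(I-GT)^{-1}=\Lambda_\infty:=\lim\Lambda . \tag{14}
$$
The bound on $\|\mathbf K'\|_{\rm op}$ follows from $\|Z\|^2_{\rm op}\le Cp$.

We use a standard fact about block Toeplitz matrices with continuous symbols. The product of two such matrices differs from the Toeplitz matrix of the product symbol by $o(\sqrt n)$ in Frobenius norm. Consequently, for products of these matrices and their uniformly bounded inverses, the average diagonal block converges to the average of the corresponding symbol.

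Since $\mathbf T\preceq(1-c)I$ and $0\prec G\preceq I$, the matrices $I-sG\mathbf T$ have uniformly bounded inverses for $s\in[0,1]$. The Toeplitz fact thus applies to
$$
\mathbf h=\mathbf T(I-G\mathbf T)^{-1}=(\mathbf F-I)\big(\mathbf F-G(\mathbf F-I)\big)^{-1},
$$
whose symbol is $h$.

*Step 1: the noise block.* Complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$, and write $b=QB^T+Q_\perp\beta$. Define
$$
\mathbf W\beta=p^{-1/2}(\beta^TQ_\perp^TZ_t)_{t\le n}.
$$
This operator is built from independent standard Gaussians and is independent of $x$. The compression of $\mathbf K'$ to $\{B=0\}$ is $\mathbf K_\perp=\Lambda-\mathbf W^T\mathbf T\mathbf W$.

Factor $\mathbf T=\mathbf D\mathbf J\mathbf D$, where $\mathbf D=|\mathbf T|^{1/2}$ and $\mathbf J$ is symmetric with $\mathbf J^2=I$. Set
$$
\mathbf L=\begin{pmatrix}\Lambda&\mathbf W^T\mathbf D\\ \mathbf D\mathbf W&\mathbf J\end{pmatrix},\qquad
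\mathbf G=\begin{pmatrix}G&0\\0&(\mathbf J-\mathbf DG\mathbf D)^{-1}\end{pmatrix}.
$$
The identity
$$
(\mathbf J-s\mathbf DG\mathbf D)^{-1}=\mathbf J+s\,\mathbf J\mathbf D(I-sG\mathbf T)^{-1}G\mathbf D\mathbf J\qquad(0\le s\le1)
$$
shows that $\mathbf G_{22}$ is bounded, has the inertia of $\mathbf J$, and satisfies $\mathbf D\mathbf G_{22}\mathbf D=\mathbf h$.

Let $X$ be the off-diagonal part of $\mathbf L$. It has $\sigma=O(1)$ and $v^2=O(1/p)$, and
$$
\mathcal V(\mathbf G)=\operatorname{diag}\Big(\frac1p\sum_t\mathbf h_{tt},\ \ \big(1-\tfrac mp\big)\mathbf DG\mathbf D\Big).
$$
By (14), $\mathbf L=\mathbf G^{-1}+\mathcal V(\mathbf G)+X+o(1)$ in operator norm. The $o(1)$ term does not affect the conclusions of Lemma 5.

It remains to check the hypothesis on $\mathcal U$. The matrix $\mathcal U(I)$ has the form $\operatorname{diag}(R_1,\mathbf DR_2\mathbf D)$ with bounded $m'\times m'$ matrices $R_1,R_2$. On such matrices, $\mathcal U$ acts by
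$$
(R_1,R_2)\mapsto\Big(\frac1p\sum_t(\mathbf hR_2\mathbf h)_{tt},\ \ \big(1-\tfrac mp\big)GR_1G\Big).
$$
These finite-dimensional maps converge to $(R_1,R_2)\mapsto(\alpha\int hR_2h,\ GR_1G)$. The square of the limit has the spectral radius of $\mathcal M$, which is below one by Lemma 1(b). Hence Lemma 5 applies.

The inertia of $\mathbf L$ is the sum of those of $\mathbf J$ and $\mathbf K_\perp$, and $(\mathbf L^{-1})_{11}=\mathbf K_\perp^{-1}$. We conclude that $\mathbf K_\perp\succeq cI$ w.h.p.

*Step 2: the Schur complement.* Put $\xi=p^{-1/2}(Bx_t)_{t\le n}$. Minimizing (3) over $\beta$ gives $\beta=\mathbf K_\perp^{-1}\mathbf W^T\mathbf T\xi$, which is linear in $B$. The minimum value is
$$
\begin{aligned}
q(B)&=\operatorname{tr}(B^T\Lambda B)-\big\langle\xi,(\mathbf T+\mathbf T\mathbf W\mathbf K_\perp^{-1}\mathbf W^T\mathbf T)\xi\big\rangle\\
&=\operatorname{tr}(B^T\Lambda B)-\langle\mathbf D\xi,(\mathbf L^{-1})_{22}\mathbf D\xi\rangle .
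\end{aligned}
$$
Apply Lemma 5 conditionally on $x$. Then use concentration of the Gaussian quadratic form $\langle\xi,\mathbf h\xi\rangle$ and the Toeplitz fact. We obtain
$$
q(B)\simeq\operatorname{tr}(B^T\Lambda_\infty B)-\alpha\int\operatorname{tr}(hBfB^T)=\langle B,\mathcal SB\rangle, \tag{15}
$$
where the equality uses (14). If $\mathcal S_p$ is the self-adjoint operator of the form $q$, then $\mathbf K'b(B)=Q(\mathcal S_pB)^T$. Polarization gives $\mathcal S_p\simeq\mathcal S$, which proves the first relation in (5).

*Step 3: the Gram matrix.* As a function of the symmetric matrix $\Lambda$, the minimum $q(B)$ is concave, with gradient $b(B)^Tb(B)$.

The derivative of the left side of (14) with respect to $G$ is $-\mathcal L$, which is invertible. So (14) defines $G$ as a smooth function of $\Lambda_\infty$ in a neighborhood. Steps 1 and 2 used only equation (14), positivity of $G$, bounded invertibility of $I-sG\mathbf T$, and the spectral radius bound on $\mathcal M$. The last three conditions are open, so (15) holds throughout a neighborhood.

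Convergence of concave functions implies convergence of their gradients wherever the limit is differentiable. Under a perturbation $\delta\Lambda$, we have $\delta G=-\mathcal L^{-1}(\delta\Lambda)$ and $\delta h=h\,\delta G\,h$. Since $\mathcal L$ is self-adjoint, the gradient of the limit in (15) is $BB^T+N(B)$. This proves the second relation in (5).

Polarization gives uniformity over bounded $B$. All constants depend only on the dimensions, bounds on the symbols and their derivatives, and the margins in the three open conditions. These are uniform on the compact sets $\mathcal K_j$ and $\mathcal C_j$. Finally, rotation invariance gives uniformity in $Q$. ∎

## References

[1] P. Alquier, K. Bertin, P. Doukhan and R. Garnier. High dimensional VAR with low rank transition. arXiv:1905.00959.

[2] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

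[3] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[4] S. Basu, X. Li and G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. arXiv:1812.03568.

[5] L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala and B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. Preprint, 2025.

[6] F. Enikeeva, O. Klopp and M. Rousselot. Change point detection in low-rank VAR processes. arXiv:2305.00311.

[7] D. E. Evans and R. Høegh-Krohn. Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*, 1978.

[8] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[9] D. Hong, F. Yang, J. A. Fessler and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*, 2023.

[10] F. Kovačević, Y. Zhang and M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. *COLT*, 2025.

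[11] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

[12] T. Lesieur, F. Krzakala and L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.

[13] Z. Li, Q. Wang and J. Yao. Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.*, 2017.

[14] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. Preprint, 2017.

[15] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.

[16] S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. arXiv:0912.5100.

[17] N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.*, 2021.

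[18] A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

[19] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.

[20] G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[21] A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.

[22] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334.

[23] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro and F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. *AISTATS*, 2025.

[24] D. Wang and R. S. Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. arXiv:2107.11002.
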